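# Near Ties: Why Does Reinforcement Learning Miss a Perfect Language in Large Signaling Games?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Urn reinforcement in the Lewis signaling game is a standard model of how reward alone can create a language. With two states it almost surely reaches perfect communication. With $N\ge3$ states and $N$ signals, both perfect and very poor languages arise with positive probability, and the typical outcome has been known only from small simulations. We determine this outcome for large $N$. The success probability rises from $o(1)$ to $1-o(1)$ along a logistic curve after about $\pi^2N^3/(4\log N)$ rounds. With high probability, its limit after infinitely many rounds is
$$1-\Big(\frac{2}{\pi^2}+o(1)\Big)\frac{\log^3N}{N}.$$
The learned language is therefore asymptotically efficient, yet the probability that it is perfect tends to zero. The proof shows that state–signal pairs race to be reinforced, and that the permanent errors come from races ending in near ties.

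## 1 Introduction

Agents trained on a shared reward can invent their own communication protocol (Foerster et al., 2016). The basic model is the signaling game of Lewis (1969): a sender sees a state and sends a signal, and a receiver tries to name the state. Under Roth–Erev reinforcement, each agent chooses an action with probability proportional to the reward it has earned (Roth and Erev, 1995; Skyrms, 2010).

For two equally likely states, Argiento et al. (2009) proved that this rule almost surely reaches perfect communication. Larger games behave differently. In the simulations of Barrett (2006), about 10%, 22% and 59% of runs fail for $N=3,4,8$, although even failed runs do much better than chance. Hu, Skyrms and Tarrès (2011) proved that the success probability converges, and that many imperfect languages occur with positive probability. Their theorem does not say which limits are likely. To our knowledge, the following questions have remained open.

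> **Open Questions**
>
> *1. How well do the agents eventually communicate when $N$ is large, and how long does learning take?*
>
> *2. Is perfect communication the typical outcome? If not, what prevents it?*

### 1.1 Our Contributions

We answer both questions for the standard process with unit initial weights.

- We find the learning time and the limiting shape of the learning curve (Theorem 5.1).
- We find the final error, including its leading constant (Theorem 5.2). The mechanism is as follows.

> **Near Ties**
>
> Pairs that share a state or a signal compete, and the first to gain a large weight usually freezes its rivals. A rival that loses narrowly keeps growing. It then occupies a signal or a state that the remaining pairs would have needed.

- We deduce that the efficiency tends to one while the probability of perfect communication tends to zero (Corollary 5.3).

Section 2 reviews earlier work, and Sections 3 and 4 define the model. Section 5 states the results, Section 6 outlines the argument, and Section 7 concludes. Complete proofs are in Appendix A.

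## 2 Related Work

**Reinforcement in signaling games.** The closest results are those of Argiento et al. (2009) and Hu, Skyrms and Tarrès (2011). Kious and Tarrès (2016) study the same rule on general networks. These works fix the game and let time grow. We use the fact, due to Hu, Skyrms and Tarrès, that the success probability is a submartingale.

**Other learning dynamics.** Replicator dynamics can also converge to imperfect languages (Huttegger, 2007; Pawlowitsch, 2008). Recent papers consider reinforcement learning in cheap talk (Calvano et al., 2026), first-order methods in signaling games (Sahitaj et al., 2026), and algorithms designed for assistance games (Ananthakrishnan et al., 2026). They concern other games or learning rules.

**Superlinear races.** Our embedding in explosive birth processes follows Rubin's construction (Davis, 1990). Combining superlinear growth with anti-concentration to single out a winner is also a technique of feature-learning theory (Allen-Zhu and Li, 2020; Huang et al., 2022). There, near ties are exceptional events, whereas we must count them. We also use standard ideas on random greedy matching (Dyer et al., 1993) and its locality (Nguyen and Onak, 2008).

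## 3 Notations

We write $L=\log N$ for the natural logarithm. Asymptotics refer to $N\to\infty$, and $\tilde O$ hides powers of $L$. Positive constants $c,C$ may change between lines. *W.h.p.* means with probability tending to one. A quantity is *negligible* if it is $O(N^{-q})$ for every fixed $q$. A *line* of a matrix is a row or a column. Distinct entries on a common line are *adjacent*, or *neighbors*.

## 4 Problem Setup

### 4.1 The Game

There are $N$ states and $N$ signals. In each round a state $i$ is drawn uniformly at random. The sender sees $i$ and sends a signal $j$. The receiver sees $j$ and guesses a state. The round succeeds if the guess is $i$.

### 4.2 The Learners

Both agents start with unit weights and add one to the weight of their choice after each success. Their weights therefore form a single matrix $V$, initially all ones. Let $Z_i$ be the sum of row $i$ and $Z_j$ the sum of column $j$.

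- In state $i$, the sender sends $j$ with probability $V_{ij}/Z_i$.
- On signal $j$, the receiver guesses $i$ with probability $V_{ij}/Z_j$.
- After a success with state $i$ and signal $j$, $V_{ij}$ increases by one.

Given the weights after $n$ rounds, the next round succeeds with probability
$$p_n=\frac HN,\qquad H=\sum_{i,j}\frac{V_{ij}^2}{Z_iZ_j}.$$
Each line contributes at most one to $H$. The limit $p_\infty=H_\infty/N$ exists almost surely (Lemma A.2). Communication is *perfect* if $p_\infty=1$.

## 5 Main Results

### 5.1 The Learning Curve

**Theorem 5.1.** Let $c_0=\log(4/\sqrt\pi)-\pi^2/4$. For fixed $z\in\mathbb R$ and
$$n=\Big\lfloor\frac{\pi^2N^3}{4\,(L+\frac12\log L+c_0-z)}\Big\rfloor,$$
we have $p_n\to1/(1+\exp(-z))$ in probability.

Almost all of the language is thus formed in a window of order $N^3/L^2$ rounds.

### 5.2 The Final Language

**Theorem 5.2.** As $N\to\infty$,
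$$\frac{N(1-p_\infty)}{\log^3N}\longrightarrow\frac2{\pi^2}\quad\text{in probability.}$$

**Discussion of the limits.** Time goes to infinity first, so further training does not remove this error. The quantity $N(1-p_\infty)$ is the effective number of states that the language fails to convey.

**Corollary 5.3 (Efficient but imperfect communication).** We have $p_\infty\to1$ in probability, and $\Pr(p_\infty=1)\to0$.

## 6 Proof Outline

This section is informal. One unit of time stands for $N^3$ rounds.

**Phase 1: a race builds a matching.** While line sums are close to $N$, an entry of weight $y$ is reinforced at rate about $y^2$. Left alone, it would explode at a random time with distribution function $F(t)\approx\exp(-\pi^2/4t)$. An exploding entry slows its row and column almost to a halt. The large entries therefore form a greedy matching. When $NF(t)\approx x$, a fraction $1/(1+x)$ of the lines is still free.

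**Near ties.** Suppose that a neighbor trails the winner by time $\Gamma/N$. At time one its weight is roughly $N^2\exp(-\Gamma)$, provided this exceeds $N$. It thus blocks its other line when $\Gamma<L$.

At stage $x$, rivals in a given row explode at rate $\frac{4L^2}{\pi^2}\frac{x}{1+x}$. The average of $x/(1+x)$ over winners is $1/2$. The number of blocked columns is therefore about
$$N\cdot\frac{2L^2}{\pi^2}\cdot\frac LN=\frac2{\pi^2}L^3,$$
and the number of blocked rows is the same.

**The main difficulty.** The window $L/N$ is far shorter than the fluctuations caused by the interaction between entries. We compare the process with one in which a chosen entry is invisible to all others. The likelihood ratio stays close to one long enough to read off the gap between two rivals.

**Phase 2: the defects persist.** At time $N^9$, either all rows or all columns have weight at least $N^5$. If all rows do, none can ever take over a blocked column. The other case is symmetric. This gives the lower bound on the error, and the submartingale property carries the upper bound from time one to infinity.

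## 7 Conclusions

In a large signaling game, urn reinforcement builds a greedy matching with $(2/\pi^2+o(1))\log^3N$ permanent defects. The results are asymptotic and assume equally likely states and unit initial weights. Unequal state frequencies, and the rate at which $\Pr(p_\infty=1)$ decays, remain to be studied.

## A Proofs

### A.1 Notations and Preliminaries

**Global parameters.** Fix $\varepsilon\in(0,0.05]$. Rounding the first four quantities up, put
$$\Lambda=N^{\varepsilon/5},\quad k=N^{0.45},\quad K=N^{0.55},\quad B=N^{0.8},\quad w=N^{-0.3},\quad t_0=\frac{\pi^2}{4L},\quad \kappa=\frac2{\pi^2}.$$
An entry is *hot*, *marked* or *big* once its weight reaches $\Lambda$, $k$ or $B$, respectively. A line is *empty* while it has no big entry.

**Continuous time.** Play the rounds at the points of a Poisson process of rate $N^3$. Entry $e=(i,j)$ then jumps at rate $\lambda_e=N^2V_e^2/(Z_iZ_j)$.

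Let $Y_e$ be independent birth processes that start at $1$ and leave $y$ at rate $y^2$. Let $\tau_e$ be their explosion times. By a time change,
$$V_e(t)=Y_e(A_e(t)),\qquad A_e(t)=\int_0^t\frac{N^2}{Z_iZ_j}\,ds,\qquad u_e(t):=\tau_e-A_e(t)>0. \tag{1}$$
The *speed* $\dot A_e$ is nonincreasing and at most one. Given the past at a stopping time, the $u_e$ are independent, and $u_e$ has the law of $\xi_{V_e}$. Here $\xi_y=\sum_{m\ge y}E_m/m^2$, with independent standard exponentials $E_m$.

For a line $\ell$, define
$$\alpha_\ell=\frac{N}{\max(N,\max_{e\in\ell}V_e)},\qquad \rho_\ell(t)=\int_0^t\alpha_\ell\,ds .$$
We call $\rho_\ell$ the *line clock*. Note that $\dot A_e\le\alpha_i\alpha_j$, so $A_e\le\min(\rho_i,\rho_j)$.

**The explosion time.** The distribution function of $\tau_e$ is a theta function (see Biane et al., 2001):
$$F(t)=\sum_{m\in\mathbb Z}(-1)^m\exp(-m^2t)=2\sqrt{\frac\pi t}\sum_{m\ge0}\exp\Big(-\frac{\pi^2(2m+1)^2}{4t}\Big). \tag{2}$$
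On $(0,3]$ this gives $F'/F=(1+O(t))\pi^2/(4t^2)$ and $|(\log F')'|\le C/t^2$.

Put $\bar F=\max(F,1/N)$. Since $F(t)\ge1/N$ forces $t\ge t_0/2$,
$$\text{changing } t \text{ by } O(t/L+L^{-2}) \text{ changes } \bar F(t) \text{ by a bounded factor.} \tag{3}$$

For $\Lambda\le l\le\infty$, let $d_l$ be the density of the time at which $Y_e$ reaches $l$. Condition on all holding times except the one at level $\lceil L\rceil$. That holding time plus $\xi_l$ is at most $3L^{-2}$ with probability at least $1/2$. Hence
$$d_l(a)\le2\lceil L\rceil^2F(a+3L^{-2})\le CL^2\bar F(a),\qquad a\le2. \tag{4}$$

**Lemma A.1.** Statements (a)–(d) fail with negligible probability, and (e) holds w.h.p.

(a) Whenever $V_e\ge\Lambda$, we have $|u_eV_e-1|\le V_e^{-0.4}$. If $V_e<y$ and $y\ge\Lambda$, then $u_e\ge(1-o(1))/y$.

(b) For every line $\ell$ and $t\le3t_0$, we have $\sum_{e\in\ell}\min(Y_e(t),\Lambda)\le N(1+t+O(L^{-2}))$. At least $N(t-O(L^{-2}))$ entries of $\ell$ have $Y_e(t)\ge2$.

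(c) In any subinterval of $[0,2]$ of length $h\ge1/N$, the non-hot entries of a line jump at most $N^{1.03}h$ times.

(d) For all lines and $t\ge1$, $Z_\ell(t)\le N^2t+(N^2t)^{0.6}$. Also $\max_e\tau_e\le N$.

(e) For every $\theta$, a square submatrix on which $\tau_e>\theta$ has side at most $C\log(3N\bar F(\theta))/\bar F(\theta)$.

*Proof.* (a) Bernstein's inequality gives $\Pr(|y\xi_y-1|>y^{-0.4}/2)\le2\exp(-cy^{0.2})$. Sum over entries and $y\ge\Lambda$.

(b) We have $\Pr(Y_e(t)\ge2)=t+O(t^2)$. The bound $\Pr(Y_e(t)\ge y)\le\prod_{m<y}m^2t$ for $y=3,5$ shows that levels $3\le y\le L^2$ add $O(L^{-2})$ to the mean. Higher levels add at most $2\Lambda F(3t_0+3L^{-2})=o(L^{-2})$. Apply Hoeffding's inequality on a time grid of mesh $L^{-2}$.

(c), (d) The relevant jump rates are at most $N\Lambda^2$ and $N^2$, so Poisson tail bounds apply. The variable $\tau_e$ has an exponential tail.

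(e) For dyadic $q\in[1/N,1]$, put $a=\lceil10\log(3Nq)/q\rceil\ge L$. Then $\binom Na^2(1-q)^{a^2}\le\exp(-a)$. Sum over the $O(L)$ values of $q$. ∎

**Lemma A.2 (Hu, Skyrms and Tarrès, 2011).** $H$ is a bounded submartingale.

*Proof.* Let $h_e=V_e^2/(Z_iZ_j)$, with line sums $h_i,h_j$. A jump of $e$ changes $H$ by
$$\Delta_e=\frac{2V_e+1+h_e}{(Z_i+1)(Z_j+1)}-\frac{h_i}{Z_i+1}-\frac{h_j}{Z_j+1}.$$
Jensen's inequality gives $h_i^2\le\sum_jh_{ij}V_{ij}/Z_j$, and likewise for columns. Therefore
$$\sum_eh_e\Delta_e\ge\sum_eh_e\frac{(1-V_e/Z_i)(1-V_e/Z_j)}{(Z_i+1)(Z_j+1)}\ge0.\qquad∎$$

**Fact A.3 (Growth).** Assume Lemma A.1(a). Let $e$ have weight $y\in[\Lambda,U]$, where $U\ge N$. Suppose that the other entries of each of its lines weigh at most $U$ in total. While this lasts, $W=1/u_e$ satisfies
$$\dot W\ge\frac{cN^2W^2}{(W+U)^2}.$$
Thus $W$ reaches $U$ in time $O(U^2/(N^2y))$ and then grows at rate at least $cN^2$. Up to time $2$, both line clocks advance by $O(U^2/(N^2y)+L/N)$.

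### A.2 Hiding One Entry

Let $V^e$ be the path $V$ with entry $e$ *reset* to the constant $1$. Let $Q$ be the law of the chain whose rates $\lambda^Q_f$ use the line sums of $V^e$ in their denominators. Under $Q$, the path $V^e$ is independent of $Y_e$ and determines the clock of $e$.

Put $\eta_f=1-\lambda_f/\lambda_f^Q$. Let $\mathcal S(T)$ be the sum of $\eta_f^2$ over all jumps up to time $T$, where $f$ is the jumping entry.

While $V_e\le2K$, the jumps of $e$ contribute $O(K^3/N^2)$ to $\mathcal S$. Other jumps contribute only if they are on a line of $e$. Those made while $V_e\le k$ contribute at most $2\sum_{m\ge N}k^2/m^2=O(N^{-0.1})$. Hence
$$\mathcal S=O(N^{-0.1})+O(K^2/N^2)\cdot\#\{\text{jumps of neighbors while }V_e>k\}. \tag{5}$$

**Lemma A.4 (Comparison).** Let $T\le2$ be a stopping time, and let $\Phi\ge0$ be determined by the path up to $T$.

(a) If $\Phi$ vanishes unless $V_e(T)\le2K$ and $\mathcal S(T)\le N^{-0.05}$, then
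$$\mathbb E\Phi=(1+o(1))\mathbb E_Q\Phi+O(\|\Phi\|_\infty\exp(-N^c)).$$

(b) If $T$ and $\Phi$ depend only on $V^e$, then $\mathbb E_Q\Phi=\mathbb E[\Phi\exp(A_e(T))\mathbf 1\{V_e(T)=1\}]$.

*Proof.* (a) Stop when $V_e$ exceeds $2K$, so that $\eta_f\le4K/N$. For $|\theta|\le N^{0.02}$,
$$\mathcal Z_\theta=\prod_{\text{jumps}}(1-\theta\eta_f)\,\exp\Big(\theta\int\sum_f\eta_f\lambda_f^Q\,dt\Big)$$
is the likelihood ratio for multiplying the rates by $1-\theta\eta_f$. It has $Q$-mean one, and $\mathcal Z_1$ is the density of the true law.

Take $\theta=\pm N^{0.02}$. On $\{\Phi>0\}$ we have $\theta\log\mathcal Z_1-\log\mathcal Z_\theta=O(\theta^2\mathcal S)=o(1)$. Hence $\mathbb E_Q[\mathcal Z_1^\theta;\Phi>0]\le2$. By Markov's inequality, the event $\{\Phi>0,\ |\log\mathcal Z_1|>N^{-0.01}\}$ has probability $O(\exp(-N^c))$ under both laws.

(b) Under $Q$, given $V^e$, the event $V_e(T)=1$ has probability $\exp(-A_e(T))$. On that event $\mathcal Z_1=1$. ∎

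**The rate bound.** Let $T$ be the time at which $e=(i,j)$ reaches $l\in\{\Lambda,k\}$. Let $\phi(t,V)\ge0$ be predictable and zero for $t>2$. By (5), Lemma A.4(a) applies at $T$. Under $Q$, integrate out $Y_e$ using (4), and then apply Lemma A.4(b). This gives
$$\mathbb E\,\phi(T,V^e)\le CL^2\,\mathbb E\int_0^2\phi(t,V)\,\alpha_i\alpha_j\,\bar F(\min(\rho_i,\rho_j))\,dt+O(\|\phi\|_\infty\exp(-N^c)). \tag{6}$$

### A.3 Induction Hypothesis

For a large absolute constant $C_0$, define the nonincreasing function
$$\bar m(t)=C_0\frac{\log(3N\bar F(t))}{\bar F(t)}+L^4.$$

**Induction Hypothesis.** The sum of $\alpha_\ell(t)$ over rows, and its sum over columns, are both below $\bar m(t)$.

Let $\zeta$ be the first time at which this fails, capped at $1$. Lemma A.9 will show that $\zeta=1$ w.h.p.

Up to time $\zeta+w$, both sums are $\tilde O(1/\bar F(t))$. The rates in (6) therefore total $\tilde O(\alpha_\ell)$ on a line $\ell$, and $\tilde O(1/\bar F(t))$ on the whole matrix.

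**Lemma A.5 (Regularity).** Except with negligible probability, the following hold up to time $\zeta+w$.

(a) Each line has $\tilde O(1)$ hot entries.

(b) Every interval of length $w$ contains $\tilde O(Nw)$ markings. The marking times $s_e$ satisfy $\sum_e\bar F(s_e)=\tilde O(1)$.

(c) The non-big entries of each line weigh at most $N(1+4t_0)$ in total.

*Proof.* Let $X$ count the hits of level $l$ in a fixed set of entries and a fixed time interval. Suppose that the rates there integrate to at most $R$. Apply (6) with $\phi=q(X(t-)+1)^{q-1}$ and $q=\lceil L^2\rceil$. We obtain
$$\mathbb EX^q\le qR\,\mathbb E(X+1)^{q-1}+1,$$
so $\|X\|_q\le3q(R+1)$. Thus $X=\tilde O(R+1)$ except with negligible probability. This proves (a). It proves (b) on time grids of mesh $w$ and $L^{-2}$.

The number of lines whose clock exceeds $3t_0$ is at most
$$t_0^{-1}\int_{2t_0}^{\zeta+w}\sum_\ell\alpha_\ell\,dt=\tilde O(1/\bar F(2t_0))=N^{1/2+o(1)}.$$
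On a given line, the non-hot entries that meet these lines weigh at most $N^{1/2+o(1)}\Lambda$. The hot non-big entries weigh $\tilde O(B)$. Lemma A.1(b) bounds the rest. ∎

The *regular event* is the event that Lemmas A.1(a)–(d) and A.5 hold. All pathwise arguments below take place on it. In particular, up to time $\zeta+w$, an entry whose two lines are empty has speed at least $1/4$.

### A.4 Competition Between Two Entries

An ordered pair $(e,e')$ of neighbors has one *common* line and two *private* lines. Any other entry on these lines is a *third entry*. It is a *row pair* or *column pair* according to its common line.

Let $T=T_e$ be the time at which $e$ reaches $K$. Let $b,b'$ be the weights of the private lines without $e,e'$. Define, at time $T$,
$$G=b'u_{e'}-bu_e,\qquad \hat G=b'/V_{e'}-b/V_e .$$
The pair is

- *open* if $T\le\zeta$ and its three lines are empty at $T$;
- *close* if it is open and $V_{e'}(T)\in[K/2,2K]$;
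- a *tie* if it is close and $|\hat G|\le N^{0.26}$;
- a *duel* if it is close and no third entry is marked at $T$.

For close pairs, Lemma A.1(a) gives $|G-\hat G|=O(N^{0.23})$. Because the two entries share a line, (1) gives the exact identity
$$(V_e+b)\,\dot u_e=(V_{e'}+b')\,\dot u_{e'}. \tag{7}$$

The *winner* of a duel is the first of its entries to reach $N$, at a time $T_1$. The other entry is the *loser*, and its private line is the *leaf*. The *margin* is $\Gamma=N/V_{\rm loser}(T_1)$. The duel is *narrow* if $\Gamma\le(1-\varepsilon)L$.

**Lemma A.6 (Outcome of a duel).** Every duel has $T_1=T+O(1/K)$ and
$$G=\pm\big((1+o(1))\Gamma+\log\Gamma\big)+O(1), \tag{8}$$
with the plus sign if $e$ wins. Name the entries so that $e$ wins. For $T_1\le t\le\zeta+w$:

(a) $V_e=\Theta(N+N^2(t-T_1))$. The clocks of the lines of $e$ advance by $O(1/k)$ after its marking.

(b) $V_{e'}\le\max\{N,\ CN^2\exp(-(1-o(1))\Gamma)\}$. If $\Gamma\ge3L$, then $V_{e'}\le N/L$.

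(c) Suppose that the duel is narrow. As long as the leaf has no other big entry, $V_{e'}\ge N^{1+\varepsilon-o(1)}(t-T_1)$, and the leaf's clock advances by at most $N^{-\varepsilon+o(1)}$ after $T$.

*Proof.* For a time $O(1/K)$ after $T$, third entries stay below $2k$. Both speeds are at least $1/16$ before $T_1$, so $T_1=T+O(1/K)$. In this period $b$ and $b'$ change by $O(N^{1.03}/K)+\tilde O(k)=o(K)$.

Integrating (7) with $V=(1+O(u^{0.4}))/u$ gives
$$G=\big[b'u_{e'}-bu_e+\log(u_{e'}/u_e)\big](T_1)+O(1).$$
Since $b,b'=(1+o(1))N$, this is (8).

Next integrate (7) from $T_1$, for as long as no third entry on the lines of $e$ is big:
$$\log\frac{V_e}{N}+O(1)=\log\frac{\Gamma V_{e'}}N+I,\qquad I=\int_{T_1}^tb'\,(-du_{e'})\ge0. \tag{9}$$
Thus $V_{e'}\le CV_e$, and $1/u_e$ grows at rate $\Theta(N^2)$. The line clocks of $e$ advance by only $O(L/N)$ after $T_1$, so those third entries stay below $2k$. From the marking of $e$ to $T_1$, only time $O(1/k)$ passes. This proves (a).

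Since $b'\ge N-1$, we have $I\ge(1-o(1))\Gamma-(1+o(1))N/V_{e'}$. Also $I\le L+O(1)$ by (9) and (a). These two bounds and (9) give (b).

In (c), $I\le(1+o(1))\Gamma$, so (9) gives $V_{e'}\ge N^{-1+\varepsilon-o(1)}V_e$. Integrating $\min(1,N/V_{e'})$ bounds the clock. ∎

Put $\psi_{e,e'}=\mathbf 1\{V_{e'}(T)=1\}\exp(A_{e'}(T))\,F'(A_{e'}(T))$.

**Lemma A.7 (Density of the gap).** Let $J\subset[-N^{0.3},N^{0.3}]$ be an interval. Let $0\le\phi\le N^C$ be determined by the path up to $T$ and vanish unless the pair is open. Up to a negligible error,
$$\mathbb E\big[\phi(V^{e'})\mathbf 1\{G\in J\}\big]=(1+o(1))\frac{|J|}N\,\mathbb E\big[\phi(V)\psi_{e,e'}\big].$$

*Proof.* Resetting an entry can only decrease $\zeta$. So on the regular event, $\phi(V^{e'})>0$ implies two properties of $V^{e'}$:

- the three lines weigh $N(1+O(1/L))$ at $T$;
- each of them gained at most $N^{0.81}$ in the preceding time $N^{-0.4}$.

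We may include these conditions in $\phi$.

Then $G\in J$ implies $u_{e'}(T)=(1+o(1))/K$. It follows that $V_{e'}(T)\le2K$, and that $V_{e'}\le k$ a time $N^{-0.4}$ earlier. This holds under both laws, outside a negligible event. By (5), $\mathcal S(T)=O(N^{-0.09})$.

Given the past, $(u_e,u_{e'})$ has the same distribution under both laws. We may therefore pass to $Q$ by applying Lemma A.4(a) to the conditional probability.

Under $Q$, the variable $\tau_{e'}$ is independent of $V^{e'}$ and $u_e$. The event $G\in J$ places it in an interval of length $|J|/b'$, within $2/K$ of $A_{e'}(T)$. By (2), $F'$ is either negligible there or equal to $(1+o(1))F'(A_{e'}(T))$. Apply Lemma A.4(b). ∎

For a given $e$, (4) and the Induction Hypothesis yield
$$\sum_{e':\,(e,e')\text{ open}}\psi_{e,e'}\le CL^2\,\bar m(T_e)\bar F(T_e)=\tilde O(1). \tag{10}$$

Let $\Psi_e$ be the same sum, restricted to pairs with no marked third entry. If $\Psi_e>0$, then $e$ is the only marked entry on its lines at $T_e$. Such entries with $T_e\ge t$ lie in distinct rows that are empty at time $t$, so there are at most $\bar m(t)$ of them. Summing (10) over dyadic ranges of $N\bar F(T_e)$ gives, for $M\ge1$,
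$$\sum_{e:\,N\bar F(T_e)\ge M}\Psi_e=O\Big(NL^2\,\frac{\log^2(3M)}M+L^{11}\Big). \tag{11}$$

Two neighbors *clash* if both are marked by time $\zeta$ and their common line's clock advances by at most $w$ between the markings. Let $\sigma$ be the first time at which more than $N^{0.72}$ entries are marked and not big.

**Lemma A.8 (Coincidences are isolated).** W.h.p.:

(a) There are at most $N^{0.27}$ ties, $N^{0.71}$ clashes, and $L^{3.5}$ duels with $\Gamma\le3L$.

(b) Every tie with $T<\sigma$ is a duel.

(c) If a tie is a duel, none of its third entries takes part in a clash.

(d) No third entry on the leaf of a narrow duel is marked by time $\zeta$.

*Proof.* We bound expectations and apply Markov's inequality.

(a) There are $\tilde O(N)$ marked entries. By Lemma A.7 and (10), the expected number of ties is $\tilde O(N^{0.26})$. This remains true if the threshold on $|\hat G|$ is doubled. By (6), each marking is followed by $\tilde O(w)$ clashing markings in expectation. By (8), Lemma A.7 and (11), the expected number of duels with $\Gamma\le3L$ is $O(L^3)$.

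(b) First suppose that the marked third entry is on a line of $e$. Before $\sigma$, at most $2N^{0.72}$ lines contain a marked non-big entry. By (6), the expected number of markings on such lines is $\tilde O(N^{0.72})$. Each has $\tilde O(1)$ marked neighbors, so the same bound counts the possible entries $e$. Lemma A.7 and (10) leave $\tilde O(N^{0.72+0.26-1})=o(1)$ ties.

Otherwise the third entry is on the private line of $e'$. Each $e$ then allows at most $2N^{0.72}$ choices of $e'$, with $\psi_{e,e'}\le CL^2\bar F(T_e)$. Since $T_e=s_e+O(1/k)$, Lemma A.5(b) gives the same bound.

(c) Third entries of a duel are marked after $T$. Resetting one of them up to its marking preserves the duel and changes $\hat G$ by at most one. We apply (6) at most twice, so the doubled threshold in (a) covers this change.

Each tie is followed by $\tilde O(1)$ markings on its lines. Each of these is the earlier member of $\tilde O(w)$ clashes. Markings that complete a clash along one of the tie's lines also number $\tilde O(w)$ in expectation.

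Finally, consider markings that complete a clash along a crossing line. During the relevant window, that line's clock is at most $s_f+w$, where $f$ is the earlier entry. These markings thus contribute at most $CL^2w\sum_f\bar F(s_f)=\tilde O(w)$. The total over all ties is $\tilde O(N^{0.26}w)=o(1)$.

(d) A narrow duel is a tie by (8), so (c) excludes a marking before $T_1$. Consider markings after $T_1$, while the leaf's clock advances by $N^{-\varepsilon/2}$. By (6), their expected number over all narrow duels is $\tilde O(N^{-\varepsilon/2})$. If there are none, Lemma A.6(c) shows that the clock never advances that far. ∎

### A.5 Proof for the Induction Hypothesis

Call $\{e,e'\}$ a *tied pair* if both of its orders are ties and duels. In this subsection and in the final upper bound, *loser* means the loser of a tied pair. A *leader* is a big entry that is not a loser.

Distinct tied pairs share no line. Indeed, at the latest of their four times $T$, a shared line would give one of them a marked third entry.

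**Lemma A.9 (Structure).** W.h.p. $\zeta=1$, no two leaders are adjacent up to time $1$, and every leader $f$ satisfies
$$V_f(t)\ge cN^2(t-s_f-w),\qquad t\le1. \tag{12}$$

*Proof.* Assume the conclusions of Lemmas A.1 and A.8.

*Step 1: growth.* The winner of a tied pair satisfies (12), and its line clocks advance by less than $w$ after its marking. By Lemma A.8(c), its only marked neighbor is its loser.

Let $f$ be a marked entry outside the tied pairs. By Lemmas A.8(d) and A.6(b), any loser adjacent to $f$ weighs at most $N^{1.06}$. While no neighbor of $f$ is a leader, Fact A.3 applies with $U=2N^{1.06}$. Here $U^2/(N^2k)=O(N^{-0.33})=o(w)$. During this period, $f$ satisfies (12) and its line clocks advance by less than $w$. In particular, $f$ becomes big within time $w$ unless a neighbor becomes a leader first.

*Step 2: stalled entries clash.* Let $t^*$ be the first time at which two leaders are adjacent. Work up to $\min(t^*,\sigma,\zeta)$.

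Let $f'$ be marked and outside the tied pairs. Suppose that a neighbor becomes a leader before $f'$ is big, and let $f$ be the first such neighbor. Then $f$ and $f'$ clash, by Step 1 applied to whichever was marked first.

Every marked non-big entry is therefore in a tied pair, in a clash, or marked within the last time $w$. There are $O(N^{0.71})$ such entries, so $\sigma>\min(t^*,\zeta)$.

*Step 3: leaders are not adjacent.* Suppose that $t^*\le\zeta$, with $f'$ becoming big at $t^*$. Let $f$ be its first adjacent leader, which became big at time $s$.

Neither entry is in a tied pair, by Step 1. They clash, so by Lemma A.8(c) their three lines contain no loser. Those lines are thus empty before $s$, and $f$ has no big neighbor before $t^*$.

By Fact A.3 with $U=2N$, the common line's clock advances by $O(1/B)$ during $[s,t^*]$. Hence both $u_f(s)$ and $u_{f'}(s)$ are $O(1/B)$.

Let $T$ be the time at which either entry reached $K$. Then $0<s-T=O(1/K)$, and the line weights change by $\tilde O(B)$ on $[T,s]$. Integrating (7) gives
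$$|G|=O(N/B)+\tilde O(B/K)=\tilde O(N^{0.25}).$$
Both orders are therefore ties, and they are duels by Lemma A.8(b). This is a contradiction.

*Step 4: closing the induction.* Let $t'=\zeta-L^{-3}$. This is positive because $\bar m>N$ on $[0,L^{-3}]$. By (12), the lines that have a leader at $t'$ contribute $O(L^3)$ to $\sum_\ell\alpha_\ell(\zeta)$.

By Step 3, equally many rows and columns have no leader at $t'$. By Lemmas A.6(b) and A.8(a), all but $2L^{3.5}$ of them weigh at most $N(1+5t_0)$. An entry between two such lines has $\tau_e>t'(1-10t_0)$. Lemma A.1(e) and (3) bound the row sum and the column sum of $\alpha_\ell(\zeta)$ by
$$C\,\frac{\log(3N\bar F(\zeta))}{\bar F(\zeta)}+O(L^{3.5}),$$
where $C$ does not depend on $C_0$. For $C_0>2C$ this is less than $\bar m(\zeta)/2$. Hence $\zeta=1$. ∎

### A.6 Counting the Near Ties

For fixed $x>0$, let $t_x=(1+o(1))t_0$ solve $NF(t_x-t_x^2)=x$.

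**Lemma A.10 (Greedy phase).** Fix $0<x\le M$. W.h.p.:

(a) For $t\le t_M$, we have $A_e(t)\le t-t^2+o(L^{-2})$. Equality holds as long as both lines of $e$ are empty.

(b) At time $t_x$, there are $N/(1+x)+o(N)$ rows with no hot entry. There are $Nx/(1+x)+o(N)$ rows containing a big entry with no hot neighbor. The same holds for columns.

*Proof.* (a) By Lemmas A.1(b) and A.5(a), an empty line weighs at most $N(1+t+O(L^{-2}))$.

Fix $\delta>0$. By (2), only $N^{1-c}$ entries are hot at time $(1-\delta)t_0$. Before that time, consider a line of weight at most $N(1+t)$. All but $N^{1-c}$ of its entries have $A_e\ge t-O(L^{-2})$. By Lemma A.1(b), it weighs at least $N(1+t-O(L^{-2}))$.

By monotonicity, every line weighs at least $N(1+t-O(\delta/L))$ up to $t_M$. Let $\delta\to0$ slowly and integrate (1).

(b) Consider the bipartite graph of entries with $x_e:=NF(\tau_e)\le M+1$, and its greedy matching in increasing order of $x_e$. A monotone transformation makes the $\tau_e$ standard exponentials. The passage from $m$ unmatched rows to $m-1$ then takes an exponential time of mean $m^{-2}$. Hence $N/(1+x)+o(N)$ rows are unmatched at level $x$.

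Fix $r$ and $\delta$. Call a row *stable* if:

- no sequence of $r$ successively adjacent edges with decreasing weights starts at it;
- the weights within distance $r+2$ of it are $\delta$-separated from each other and from $0$ and $x$.

A row is unstable with probability at most $(2M+2)^r/r!+O_{M,r}(\delta)$.

For a stable row, induct in increasing order of weight over the edges reachable by decreasing sequences. We claim that, up to time $t_M$, non-greedy edges never become hot and each greedy edge $e$ becomes big at time $t_{x_e}+o(L^{-2})$.

The lighter neighbors of a greedy edge $e$ are non-greedy, so they never become hot. By (a), its heavier neighbors still have $u\ge c_{\delta,M}L^{-2}$ at the stated time. Thus (a) determines when $e$ becomes big. By Fact A.3, its line clocks then advance by only $O(1/B)$, so no neighbor becomes hot. Every non-greedy edge has a lighter greedy neighbor, which completes the induction.

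Finally take $r$ large and $\delta$ small. ∎

A duel is *clean* if no third entry is hot at $T$. Let $X_{\rm row}(t)$ count the clean narrow row duels with $T\le t$ that are won by their first entry. Define $X_{\rm col}$ likewise. Put $g(x)=\kappa x^2/(1+x)^2$.

**Lemma A.11 (Number of near ties).** Fix $\gamma,M>0$. The following hold for rows, and symmetrically for columns.

(a) The expected number of row duels won by their first entry with $\Gamma\le\gamma L$ is at most $(\gamma\kappa+o(1))L^3$.

(b) $X_{\rm row}(t_M)/L^3\to(1-\varepsilon)g(M)$ in probability.

*Proof.* Suppose that $T_e=t_z$ with $z\le M$ bounded away from zero. For an open pair with $V_{e'}(T)=1$, Lemma A.10(a) and (2) give
$$\psi_{e,e'}=(1+o(1))\frac{4L^2}{\pi^2}\frac zN.$$
By Lemma A.5(c), all but $O(N/L)$ entries of an empty row equal one. Lemma A.10(b), applied on a fine fixed grid, supplies the number of choices of $e'$ and the distribution of the times $T_e$.

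Sum over open row pairs with $T_e\le t_x$ and no marked third entry. In probability,
$$\frac1{NL^2}\sum\psi_{e,e'}\longrightarrow\frac4{\pi^2}\int_0^x\frac z{1+z}\,\frac{dz}{(1+z)^2}=g(x). \tag{13}$$
The limit is the same if we require that no third entry is hot. By (11), the left side is bounded, so (13) also holds in mean.

By (8), a win by $e$ with $\Gamma\le\gamma L$ implies $G\in[-o(L),\gamma L+o(L)]$. Conversely, it is implied by $G\in[\delta L,(\gamma-\delta)L]$, for any fixed $\delta>0$. Lemma A.7 and (13), with the tail bound (11), now prove (a). They also give, for $X=X_{\rm row}$,
$$\mathbb EX(t_x)=((1-\varepsilon)g(x)+o(1))L^3.$$

For the second moment, apply Lemma A.7 to the later of two counted duels. Their entries are distinct, and resetting the later loser preserves the earlier duel.

First suppose that their times $T$ differ by at most $N^{-1/2}$. The earlier duel is a tie, and the later winner was marked within time $w$ of it. Lemma A.5(b) and (10) bound the expected number of these pairs by $\tilde O(N^{0.26}\cdot Nw\cdot N^{-1})=o(1)$.

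Otherwise the earlier duel has already been decided. Consequently
$$\mathbb EX(t_M)^2\le O(L^3)+(2+o(1))\frac{(1-\varepsilon)L}N\,\mathbb E\sum X(T_e)\psi_{e,e'},$$
where the sum is the one in (13) with $x=M$.

By (11), this first gives $\mathbb EX(t_M)^2=O(L^6)$. So $X(t_M)/L^3$ is uniformly integrable, and we may insert (13) on a fine fixed grid:
$$\limsup\frac{\mathbb EX(t_M)^2}{L^6}\le2(1-\varepsilon)^2\int_0^Mg\,dg=(1-\varepsilon)^2g(M)^2 .$$
Chebyshev's inequality proves (b). ∎

### A.7 The Defects Are Permanent

**Lemma A.12.** W.h.p. $N-H_\infty\ge\min\{X_{\rm row}(t_M),X_{\rm col}(t_M)\}$.

*Proof.* Let $t_*=N^9$. For every entry,
$$N\ge\tau_e>A_e(t_*)\ge\frac{N^2t_*}{Z_i(t_*)Z_j(t_*)}.$$
So at time $t_*$ either all rows or all columns weigh at least $N^5$. We treat the first case, since the second is symmetric.

*Rows keep growing.* By Cauchy–Schwarz, row $i$ gains weight at rate $r_i\ge N^2Z_i/\sum_jZ_j$. Compensating the decreasing process $1/Z_i$ shows that
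$$\mathbb E\Big[\int_{t_*}^\infty\frac{r_i\,dt}{Z_i(Z_i+1)}\ \Big|\ V(t_*)\Big]\le\frac1{Z_i(t_*)}\le N^{-5}.$$
By Lemma A.1(d), $\sum_jZ_j\le2N^3t$, so the integrand is at least $1/(4NtZ_i)$. Markov's inequality gives, w.h.p.,
$$\sum_i\int_{t_*}^\infty\frac{dt}{tZ_i}\le N^{-2}. \tag{14}$$

*The private columns stay blocked.* Take a duel counted by $X_{\rm row}(t_M)$. Let $f=(i,j)$ be either of its entries, and put $W=1/u_f$.

By Lemmas A.6 and A.8(d), $W(1)\ge N^{1+\varepsilon-o(1)}$. The clock of column $j$ advances by $o(1/\Lambda)$ during $[T,1]$. All other entries of the column therefore have $u\ge1/(2\Lambda)$ at time $1$.

As long as they all have $u\ge1/(4\Lambda)$, they weigh at most $5N\Lambda$ in total. Lemma A.1(a),(d) then gives
$$\frac{d\log W}{dt}=\frac{N^2W}{Z_iZ_j}\ge\frac{1-\delta(t)}t,\qquad \delta(t)=(N^2t)^{-0.4}+CW^{-0.4}+\frac{5N\Lambda}W.$$
Since $\delta\le1/2$, we first get $W\ge W(1)\sqrt t$. Then $\int_1^\infty\delta(t)\,dt/t=o(1)$, so $W\ge W(1)t/2$. In particular $Z_j\ge N^{1+\varepsilon/2}t$.

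By (14), the clock of any other entry $(i',j)$ advances after time $1$ by at most
$$\int_1^{t_*}\frac{dt}{N^{\varepsilon/2}t}+N\int_{t_*}^\infty\frac{dt}{tZ_{i'}}\le9LN^{-\varepsilon/2}+\frac1N=o(1/\Lambda).$$
The condition $u\ge1/(4\Lambda)$ therefore never fails. These entries stay bounded while $Z_j\to\infty$, so their contribution to $H$ tends to zero.

The two entries of the duel share a row and together contribute at most one. Hence its two columns contribute at most one in the limit. Different counted duels have disjoint columns, and every other column contributes at most one. Thus $H_\infty\le N-X_{\rm row}(t_M)$. ∎

### A.8 Proofs of the Main Theorems

**Proof of Theorem 5.1.** Put $x=\exp(z)$. Round $n$ occurs at time $n/N^3+O(1/N)$ w.h.p. By (2), this time is $t_x+o(L^{-2})$. Fix a small $\delta>0$.

An empty row contributes at most $B/N$ to $H$. Lemma A.10(b) at $x+\delta$ therefore gives
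$$\frac HN\le\frac{x+\delta}{1+x+\delta}+o(1).$$

At time $t_{x-\delta}$ there are $N(x-\delta)/(1+x-\delta)+o(N)$ leaders. By (12), each weighs at least $c_\delta N^2/L^2$ at round $n$. For all but $O(N^{0.27})$ of them, the rest of each line weighs at most $2N$. Each of those contributes $1-o(1)$ to $H$. Let $\delta\to0$. ∎

**Proof of Theorem 5.2.**

*Lower bound.* Apply Lemmas A.11(b) and A.12 with $\varepsilon$ small and $M$ large. For every $\delta>0$, w.h.p.
$$N-H_\infty\ge(\kappa-\delta)L^3. \tag{15}$$

*Upper bound at time one.* Let $\bar X_{\rm row}$ and $\bar X_{\rm col}$ be the counts in Lemma A.11(a) for $\gamma=1+\varepsilon$. They dominate $X_{\rm row}(t_M)$ and $X_{\rm col}(t_M)$. The expected differences are $(O(\varepsilon+1/M)+o(1))L^3$. For suitable $\varepsilon$ and $M$, both counts are therefore at most $(\kappa+\delta)L^3$ with probability at least $1-\delta$.

Let $m$ be the number of rows with no leader at time $1/2$. It is also the number of such columns.

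Such a column weighs at most $3N$ unless it holds a loser heavier than $N$. By Lemma A.6(b), it is then the leaf of a duel counted by $\bar X_{\rm row}$. The symmetric statement holds for rows. An entry between two lines of weight at most $3N$ has $\tau_e>1/18$. Lemma A.1(e) gives
$$m\le\max(\bar X_{\rm row},\bar X_{\rm col})+O(L).$$

At time $1$, these $N-m$ leaders each weigh at least $cN^2$. The rest of each of their lines weighs at most $2N$, apart from at most one loser. Hence
$$N-H(1)\le m+O(1)+C\sum_{\text{losers }f}\frac{V_f(1)}{N^2}.$$

We bound the last sum by Lemma A.6(b). Fix $\gamma>0$.

- Losers with $\Gamma\le\gamma L$ contribute $O(1)$ each, and their expected number is $O(\gamma L^3)$.
- Those with $\gamma L<\Gamma\le3L$ contribute $O(L^{3.5}N^{-\gamma/2})$ in total.
- The remaining ones contribute $O(N^{0.27}/N)$.

Since $\gamma$ can be arbitrarily small, the sum is $o(L^3)$ in probability. It follows that, for every $\delta>0$, the event
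$$\mathcal E=\{N-H(1)\le(\kappa+\delta)L^3\}$$
holds w.h.p.

*Passing to infinite time.* Let $D=(N-H_\infty)/L^3\ge0$. Lemma A.2 gives $\mathbb E[D\mathbf 1_{\mathcal E}]\le\kappa+\delta$. By (15), $\mathbb E(\kappa-D)_+\to0$. Therefore
$$\limsup_{N\to\infty}\mathbb E[(D-\kappa)_+\mathbf 1_{\mathcal E}]\le\delta.$$
Since $\delta$ is arbitrary, $D\to\kappa=2/\pi^2$ in probability. This proves Theorem 5.2, and Corollary 5.3 follows. ∎
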